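# ON COVERING PROBLEMS WITH ACCURATE LINEAR DESCRIPTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

A covering problem with a polynomial-time feasibility test has a standard family of valid inequalities, recognizable in polynomial time. We show that this family can describe the problem accurately and still be of no algorithmic use. For every language in NP ∩ co-NP and every ε > 0 we construct a zero-one covering problem in n variables whose integrality gap is at most $n^{\varepsilon}$ for all nonnegative costs, and for which estimating the optimum within $n^{1-\varepsilon}$ decides the language. With integer variables bounded by $n^2$, the gap can be made $1+o(1)$. We also prove an unconditional oracle lower bound with polylogarithmic gap. The time complexity of the case of gap exactly 1 remains open.

**Key Words:** Covering problems, blocking polyhedra, ideal clutters, good characterizations, NP and co-NP.

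## 1. INTRODUCTION

Karp and Papadimitriou [15] distinguished two ways of knowing the polyhedron of a combinatorial optimization problem. If its inequalities are small and form a set in NP, then the problem lies in NP ∩ co-NP. If violated inequalities can be generated in polynomial time, then it lies in P. Polyhedral combinatorics has been guided by the expectation that the first kind of knowledge leads to the second.

Without some restriction this expectation is implausible. A polytope whose only point encodes the factorization of an integer has a description in NP. The question has content when feasible solutions are easy to find and the inequalities are dictated by the problem. The classical cases are packing problems, with the valid inequalities $\sum_{e\in B}x_e\le 1$, and covering problems, with the valid inequalities $\sum_{e\in B}x_e\ge 1$. In both cases a feasibility test suffices to recognize the inequalities.

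For packing the expectation is correct. The inequalities are the clique inequalities of a graph, and the Lovász theta function lies between the integer and linear optima [11]. So the optimum can be estimated in polynomial time as accurately as the inequalities describe it, even though their separation problem is NP-hard. For covering, the same is known when feasibility is given by a monotone formula of polynomial size; see Fiorini, Huynh and Weltge [9].

We show that for general covering problems the expectation fails unless P = NP ∩ co-NP. Every language in NP ∩ co-NP reduces to estimating, within a factor $n^{1-\varepsilon}$, the optimum of a zero-one covering problem whose inequalities are accurate to a factor $n^{\varepsilon}$. The accuracy holds for every instance and every nonnegative cost vector. A factor n is attainable with no inequalities at all. If variables may take integer values up to $n^2$, the corresponding inequalities can be made accurate to a factor $1+o(1)$. This is an approximate converse to the first theorem of [15]: every good characterization can be expressed as an approximate min-max relation for a covering problem.

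Two equivalences follow. Every covering problem has a polynomial-time counterpart of the theta function if and only if all disjoint pairs of NP sets can be separated in polynomial time. Small integrality gaps always yield approximation algorithms if and only if all total NP search problems are easy.

The closest earlier work is that of Del Pia [5] on a question of Chvátal [3]. He shows that zero-one programming remains as hard as certain lattice problems under the promise that the Chvátal closure is the integer hull. His description is exact, and ours is approximate. On the other hand, our result needs no promise and applies to all of NP ∩ co-NP. Feige and Jozeph [8] used total search problems to separate estimating an optimum from finding a good solution; here the estimate itself is hard. Abdi, Cornuéjols, Guenin and Tunçel [1] showed that exponentially many feasibility tests are needed to decide whether the covering inequalities are exact.

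Our last two results count feasibility tests. Polynomially many tests give almost no approximation even when the gap is polylogarithmic. By contrast, they suffice for exact optimization over any known class of $2^{\mathrm{poly}(n)}$ zero-one instances of gap 1, if other computation is free. We do not determine whether zero-one problems of gap 1 are solvable in polynomial time, or whether those of constant gap can be estimated within a constant.

## 2. COVERING PROBLEMS AND BLOCKING DESCRIPTIONS

We write $x(B)=\sum_{e\in B}x_e$, and **1** for the vector of ones. Logarithms are binary unless written ln. Costs are nonnegative, and are integers when given to an algorithm.

**Definition 1** A *covering problem* assigns to each binary string z an index set N of size n = n(z), a positive integer U = U(z), and a nonempty set S(z) of nonzero vectors in $\mathbb Z_+^N$, such that

(i) N and U are computable in polynomial time, and so is the relation $x\in S(z)$;

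(ii) if $x\in S(z)$ and $y\ge x$ is integral, then $y\in S(z)$;

(iii) replacing each $x_e$ by $\min(x_e,U)$ does not affect membership in S(z).

The problem is *zero-one* if U = 1. We write OPT(z,c) for the minimum of $c\cdot x$ over S(z).

If $v\in\{0,\dots,U\}^N$ is not in S(z), then every member of S(z) exceeds v in some coordinate with $v_e<U$. It therefore satisfies the *blocking inequality*

$$\sum_{e:\,v_e<U}\frac{x_e}{v_e+1}\ \ge\ 1. \tag{1}$$

One feasibility test recognizes such an inequality.

**Definition 2** LP(z,c) is the minimum of $c\cdot x$ over the real vectors $x\ge0$ that satisfy all blocking inequalities. The *gap* of z is the least α such that OPT(z,c) ≤ α·LP(z,c) for every $c\ge 0$. To *estimate the optimum within* ρ is to output a number between OPT/ρ and OPT.

The sets

$$\{\langle z,c,k\rangle: \mathrm{OPT}(z,c)\le k\},\qquad \{\langle z,c,k\rangle: \mathrm{LP}(z,c)>k\} \tag{2}$$

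are disjoint, and both are in NP. For the second one guesses, as in [15], at most n inequalities and a basic dual solution.

An estimate within n is always available. Find by binary search the least integer t for which the vector $x_e=\min(U,\lfloor t/c_e\rfloor)$ is feasible, taking $x_e=U$ when $c_e=0$. Then $t\le \mathrm{OPT}\le nt$.

A zero-one instance amounts to a nonconstant monotone Boolean function f on the subsets of N. Call T *feasible* if f(T) = 1, and let opt(f,c) be the least cost of a feasible set. Call B a *transversal* if it meets every feasible set. The transversals are the feasible sets of the dual function $f^*(B)=1-f(N\setminus B)$, and $f^{**}=f$ [7]. The blocking inequalities are $x(B)\ge1$ for the transversals B. Functions of gap 1 are called *ideal*.

The next lemma is the approximate form of Lehman's width-length inequality [16].

**Lemma 1** The gap of f is at most α if and only if

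$$\mathrm{opt}(f,c)\cdot \mathrm{opt}(f^*,x)\le \alpha\, c\cdot x\quad\text{for all } c,x\ge0. \tag{3}$$

In particular, f and $f^*$ have the same gap.

**Proof** A vector $x\ge0$ satisfies the blocking inequalities exactly when $\mathrm{opt}(f^*,x)\ge1$. Both sides of (3) are homogeneous in x. □

## 3. THE COMPUTATIONAL COMPLEXITY OF ACCURATELY DESCRIBED PROBLEMS

Throughout this section $A_1$ and $A_0$ are disjoint languages in NP, each with a fixed polynomial-time witness relation. The principal case is that of a language and its complement.

**Theorem 1** Let 0 < ε < 1. There is a zero-one covering problem whose function $f=f_z$ has the following properties.

(i) If $z\in A_1\cup A_0$, then the gap of f is at most $n^{\varepsilon}$.

(ii) If $z\in A_1$, then $\mathrm{opt}(f,c)\le n^{\varepsilon-1}c(N)$ for all $c\ge 0$. If $z\in A_0$, then the same holds for $f^*$.

(iii) From z and any feasible set with fewer than $n^{1-\varepsilon}$ elements, a witness for $z\in A_1$ can be computed in polynomial time.

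Thus the unit-cost optimum is at most $n^{\varepsilon}$ on $A_1$, and at least $n^{1-\varepsilon}$ elsewhere.

The proof starts from the majority function, whose feasible sets and transversals are all large. By Lemma 1 its gap is large. A witness for $A_1$ will create hidden feasible sets, and a witness for $A_0$ hidden transversals. The idea of hiding a witness in a set function by list decoding is due to Dobzinski and Vondrák [6].

The difficulty here is property (i). A cost vector can effectively delete some elements and make others free. Hidden sets must repair the gap in every subproblem obtained in this way, and yet remain hard to find.

We first treat a single majority gate, using random monotone disjunctive forms of the kind considered by Talagrand [19], at many scales simultaneously. Let m = 2h+1 ≥ 5, and for $X\subseteq[m]$ let Maj(X) = 1 exactly when |X| > h.

**Lemma 2** Let 0 < η < 1, $a=\lceil\log(m^5/\eta)\rceil$ and K = 16a. There is a list Γ of nonconstant monotone functions $\gamma\ge\mathrm{Maj}$, of length a power of 4, such that

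(a) if |X| ≤ h, then γ(X) = 1 for at most a fraction η of the list;

(b) for each γ, every X with |X| ≤ h contains at most m minimal feasible sets;

(c) for each γ and each $p\ge0$ with opt(γ,p) ≥ 1, we have $K\,p(Z)\ge |Z|-h$ for all $Z\subseteq[m]$.

**Proof** For each integer k with a ≤ k ≤ h, put $s_k=\lceil ah/k\rceil$. Then $s_k\le h$ and $s_k\le 2ah/k$. Form a family $H_k$ by including each $s_k$-subset of [m] with probability

$$\frac{\eta}{2m}\binom{h}{s_k}^{-1},$$

all choices being independent. Let γ(X) = 1 if |X| > h or X contains a member of some $H_k$.

The expected number of chosen sets inside a fixed h-set is at most η/4. The probability that there are m or more is at most $(\eta/4)^m/m!\le4^{-m}$. Hence (b) fails with probability at most $2^{-m}$.

Now let |Z| = h+k, with a ≤ k ≤ h. The expected number of members of $H_k$ inside Z is

$$\mu=\frac{\eta}{2m}\binom{h+k}{s_k}\Big/\binom{h}{s_k}\ \ge\ \frac{\eta}{2m}\Big(1+\frac kh\Big)^{s_k}\ \ge\ \frac{\eta}{2m}\,2^{ks_k/h}\ \ge\ \frac{m^4}{2}.$$

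The expected number of these that contain a given element of Z is $\nu=\mu s_k/(h+k)\ge m^3/2$. By the Chernoff bounds, the first count is below μ/2 with probability at most $e^{-\mu/8}$, and the second is above 2ν with probability at most $e^{-\nu/3}$. The probability that either event occurs for some Z and some element is at most $2^m(m+1)e^{-m^3/6}<1/4$.

Condition on (b) and on the absence of these events. The condition has probability at least 1/2, so γ(X) = 1 now has probability at most η/2 whenever |X| ≤ h.

We verify (c). For Z as above, each element lies in a fraction at most 4ν/μ ≤ 8a/k of the members of $H_k$ inside Z. Each such member has p-weight at least 1, so averaging gives p(Z) ≥ k/(8a). The same bound holds when |Z| = h+k with 1 ≤ k < a, because Z itself is feasible. For Z = [m], a subset of size 2h gives p(Z) ≥ h/(8a) ≥ (h+1)/K.

Finally, approximate the conditional distribution, within total variation η/2, by the uniform distribution on a list drawn from its support whose length is a power of 4. □

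**Lemma 3** Let γ ∈ Γ, let opt(γ,p) ≥ 1, and let t be a positive integer. Suppose B contains each i independently with probability at least $\min(1,2tKp_i)$. Then B is a transversal of γ with probability at least $1-2m2^{-t}$.

**Proof** It suffices to treat the union of 2t independent rounds, each of which selects i with probability $q_i=\min(1,Kp_i)$. For any Z, applying (c) to $\{i\in Z:q_i<1\}$ shows that $q(Z)\ge|Z|-h$.

Let Z be the set of elements not yet selected, and suppose its excess k = |Z|−h is positive. Lower the probabilities on Z until they sum to k, and let Y be the number of elements of Z then selected in one round. Since Y has mean k and variance at most k,

$$E\max(k-Y,0)=\tfrac12E|Y-k|\le\tfrac12\sqrt k\le k/2.$$

So each round at least halves the expected positive excess. After t rounds we have |Z| ≤ h, except with probability $m2^{-t}$.

By (b), Z then contains at most m minimal feasible sets. Each has q-weight at least 1, and so escapes a round with probability at most 1/e. The last t rounds meet all of them, except with probability $m2^{-t}$. □

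The functions of Lemma 2 are not known to be efficiently computable when m is large. We therefore keep m constant and compose them. We also need one rounding procedure that works for all the resulting functions, since a string may have many witnesses. For this we use heavy-tailed multipliers, as in precision sampling [2].

**Definition 3** A random vector $R\ge0$ indexed by N is a *δ-scaling* for f if, for every $c\ge0$, the set $\{e:c_eR_e\ge \mathrm{opt}(f,c)\}$ is a transversal of f with probability at least 1−δ. Its *mean* is $\max_e E R_e$.

The condition is automatic when opt(f,c) = 0. From now on put $\eta=1/(2(m+1)^2)$.

**Lemma 4** The functions in Γ have a common η-scaling ρ, of mean at most some $\alpha_0$ with $1\le\alpha_0=O(\log^3m)$.

**Proof** Let $t=\lceil\log(2m/\eta)\rceil$ and $\rho_i=\min(2m,\,4tK/u_i)$, where the $u_i$ are independent and uniform on (0,1]. The mean is at most $\alpha_0=4tK(1+\ln 2m)$.

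Suppose opt(γ,c) = 1. Put $p_i=2c_i$ if $c_i\ge1/(2m)$, and $p_i=0$ otherwise. The discarded costs total at most 1/2, so opt(γ,p) ≥ 1. Moreover $\Pr[c_i\rho_i\ge1]\ge\min(1,2tKp_i)$. Apply Lemma 3. □

For γ on [m] and g on N, define γ∘g on [m]×N by

$$(\gamma\circ g)(X)=\gamma(\{i:g(X_i)=1\}),\qquad X_i=\{e:(i,e)\in X\}.$$

Let $M_0$ be the nonconstant monotone function on one element, and let $M_{\ell+1}=\mathrm{Maj}\circ M_\ell$. Then $M_\ell$ has $m^\ell$ elements, $M_\ell^*=M_\ell$, and every feasible set has at least $(h+1)^\ell\ge m^\ell/2^\ell$ elements.

We use the following form of the Margulis–Gabber–Galil construction, obtained by taking an even power of its 8-regular graphs [14]. For each β > 0 there is a d, a power of 4, such that on every square number of vertices one can construct in polynomial time a d-regular multigraph whose nontrivial eigenvalues have absolute value at most βd. A random directed edge of this graph has both ends in a given set of density at most β with probability at most $2\beta^2$.

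**Lemma 5** Fix m. For each ℓ there are an even integer b = O(ℓ) and nonconstant monotone functions $g_\sigma\ge M_\ell$, indexed by $\sigma\in\{0,1\}^b$, such that

(a) $g_\sigma(X)$ is computable in time polynomial in $m^\ell$;

(b) if $M_\ell(X)=0$, then $g_\sigma(X)=1$ for at most a fraction η of the indices σ;

(c) the $g_\sigma$ have a common η-scaling of mean at most $(4\alpha_0)^\ell$.

**Proof** We use three properties of scalings.

(S1) *If R is a δ-scaling for each of $f_1,\dots,f_t$, then tR is one for their conjunction.* Choose j maximizing $\mathrm{opt}(f_j,c)$. The optimum of the conjunction is at most $t\cdot\mathrm{opt}(f_j,c)$, and every transversal of $f_j$ is a transversal of the conjunction.

(S2) *The sum of two independent copies of a δ-scaling is a δ²-scaling.* The sum succeeds whenever either copy does.

(S3) *If ρ and R are η-scalings for γ and g, then $(\rho_iR_e)$ is an (m+1)η-scaling for γ∘g.* Let $d_i$ be the optimum of g under the costs $(c_{ie})_e$. Then $\theta=\mathrm{opt}(\gamma\circ g,c)$ is the optimum of γ under the costs $d_i$. Except with probability (m+1)η, the set $I=\{i:d_i\rho_i\ge\theta\}$ is a transversal of γ and each $B_i=\{e:c_{ie}R_e\ge d_i\}$ is a transversal of g. The pairs (i,e) with $i\in I$ and $e\in B_i$ then form a transversal of γ∘g, and each satisfies $c_{ie}\rho_iR_e\ge\theta$.

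For ℓ = 0 take the single function $M_0$ and R = 1. Given the functions of level ℓ, put β = (m+1)η, so that $2\beta^2=\eta$. Build the multigraph described above on the vertex set $\Gamma\times\{0,1\}^b$. To a directed edge from (γ,σ) to (γ′,σ′) assign the function

$$(\gamma\circ g_\sigma)\wedge(\gamma'\circ g_{\sigma'}).$$

These are the functions of level ℓ+1. The number of indices is multiplied by d|Γ|, a constant power of 4. One evaluation makes 2m evaluations at level ℓ, which gives (a).

Suppose $M_{\ell+1}(X)=0$, and let $Y=\{i:M_\ell(X_i)=1\}$, so that |Y| ≤ h. For all but a fraction mη of the σ we have $\{i:g_\sigma(X_i)=1\}=Y$. For all but a fraction η of the γ we have γ(Y) = 0. Hence the vertices with $(\gamma\circ g_\sigma)(X)=1$ have density at most β, and (b) follows.

For (c), take ρ independent of the scaling of level ℓ and apply (S3), then (S1), then (S2). The failure probability is at most $\beta^2\le\eta$, and the mean is multiplied by at most $4\alpha_0$. □

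Next we index functions by possible witnesses, using an extractor as a code [20]. We need the following case of a theorem of Guruswami, Umans and Vadhan [12]. There is an absolute constant κ such that, for $\lambda\ge2b\ge2$, there is a polynomial-time map

$$\mathrm{Ext}:\{0,1\}^\lambda\times[D]\to\{0,1\}^b,\qquad D\le\lambda^\kappa,$$

for which Ext(u,y) is within total variation 1/4 of uniform whenever u is uniform on a set of at least $4^b$ strings and y is independent and uniform. Consequently, for any set of density at most 1/2, fewer than $4^b$ strings u have all their images in that set.

Write $M=M_\ell$ and $n=m^\ell$. For $w\in\{0,1\}^\lambda$ and nonempty $W\subseteq\{0,1\}^\lambda$ define

$$G_w=\bigwedge_{j=1}^{\lambda}\ \bigwedge_{y=1}^{D} g_{\mathrm{Ext}(w_1\cdots w_j0^{\lambda-j},\,y)},\qquad F_W=\bigvee_{w\in W}G_w .$$

These functions are monotone and nonconstant, and are all at least M.

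**Lemma 6** (a) If M(X) = 0, then the set $\mathrm{List}(X)=\{w:G_w(X)=1\}$ has fewer than $4^b$ members, and can be computed in time polynomial in n and λ.

(b) For every nonempty W, the gap of $F_W$ is at most $8\lambda^{\kappa+2}(4\alpha_0)^\ell$.

**Proof** (a) The set $\{\sigma:g_\sigma(X)=1\}$ has density at most η. Call a string of length j a survivor if X satisfies all the conjuncts belonging to it and to its nonempty prefixes. By the extractor property there are fewer than $4^b=n^{O(1)}$ survivors of each length. Those of length j+1 are found by extending those of length j. The survivors of length λ form List(X).

(b) By Lemma 1 and homogeneity, it suffices to bound $c\cdot x$ from below when $\mathrm{opt}(F_W,c)=\mathrm{opt}(F_W^*,x)=1$. Let R be the scaling of Lemma 5, and put

$$B=\{e:\lambda D\,c_eR_e\ge1\}.$$

For $w\in W$ we have $\mathrm{opt}(G_w,c)\ge1$. So by (S1), B is a transversal of $G_w$ with probability at least 1/2. By Markov's inequality,

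$$E\,x(B)\le\lambda D(4\alpha_0)^\ell\,c\cdot x.$$

Take independent copies $B_0,\dots,B_{2b+1}$ of B, and fix some $w_0\in W$. With probability at least 1/2, $B_0$ is a transversal of $G_{w_0}$, and hence of M. In that case part (a) shows that $B_0$ is a transversal of all but fewer than $4^b$ of the functions $G_w$. For each exceptional $w\in W$, the probability that none of the other copies is a transversal of $G_w$ is at most $2^{-2b-1}$.

Thus, with probability at least 1/4, the union of the copies is a transversal of $F_W$, and so has x-weight at least 1. Therefore

$$1/4\le(2b+2)\,\lambda D(4\alpha_0)^\ell\,c\cdot x .$$

Since b+1 ≤ λ and $D\le\lambda^\kappa$, the bound follows. □

**Proof of Theorem 1** Fix an odd m so large that $8\alpha_0\le m^{\varepsilon/2}$. The list Γ is then a finite table built into the algorithm. Pad the witnesses of both languages to a common length λ, polynomial in |z|. Let ℓ be least such that $n=m^\ell$ satisfies

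$$n^{\varepsilon/2}\ge8\lambda^{\kappa+2}. \tag{4}$$

Then n is polynomial in |z| and b = O(log λ). By taking λ above a suitable constant we ensure that λ ≥ 2b.

Define $f_z(X)$ by the following algorithm, which runs in polynomial time by Lemma 6(a).

(1) If M(X) = 0, accept exactly when List(X) contains a witness for $z\in A_1$.

(2) If M(X) = 1, then M(N∖X) = 0. Accept exactly when List(N∖X) contains no witness for $z\in A_0$.

If $z\in A_1$ and W is its set of witnesses, then $f_z=F_W$. If $z\in A_0$ and W is its set of witnesses, then $f_z=F_W^*$. Otherwise $f_z=M$. So $f_z$ is always monotone and nonconstant, and (i) follows from Lemmas 1 and 6(b).

Every transversal of $F_W$ is a transversal of M, so $\mathrm{opt}(F_W^*,\mathbf 1)\ge n/2^\ell$. Putting x = **1** in (3) gives

$$\mathrm{opt}(F_W,c)\le 8\lambda^{\kappa+2}(8\alpha_0)^\ell\,c(N)/n\le n^{\varepsilon-1}c(N),$$

which proves (ii).

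Finally, if $|X|<n^{1-\varepsilon}\le n/2^\ell$, then M(X) = 0. If X is feasible, step (1) finds a witness. This proves (iii). □

With general integer variables the description can be made almost exact.

**Theorem 2** Let 0 < ε ≤ 1/6. There is a covering problem with $U\le n^2$ whose gap is at most $1+3n^{-\varepsilon}$ for every $z\in A_1\cup A_0$. Its unit-cost optimum is at most 2n on $A_1$, and at least $n^{2-4\varepsilon}/8$ on $A_0$.

**Proof** Take f from Theorem 1, and put $\delta=n^{-\varepsilon}$, $q=\lfloor n^{1-2\varepsilon}\rfloor$ and $U=q^2$. By (4), δ ≤ 1/64. Also $qn^{\varepsilon-1}\le\delta$ and $n/U\le4n^{4\varepsilon-1}\le\delta$.

Let x belong to S(z) if either

(A) some $x_e\ge U$, or

(B) $x\ge\mathbf 1$ and $f(\{e:x_e\ge q\})=1$.

Fix c, and let $c_0=\min_e c_e$. By (A), $\mathrm{OPT}\le Uc_0$. Let $x\ge0$ satisfy the blocking inequalities.

Suppose $z\in A_1$, and put $\mu=\min(c(N),Uc_0)$. The vector equal to q on an optimal feasible set of f and to 1 elsewhere costs at most (1+δ)c(N), by Theorem 1(ii). So OPT ≤ (1+δ)μ.

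The vector equal to 0 at e and to U−1 elsewhere is infeasible. Its blocking inequality gives $x_e\ge1-u$, where u = x(N)/U. If u ≥ 1, then $c\cdot x\ge Uc_0\ge\mu$. If u < 1, subtract 1−u from each coordinate to obtain

$$c\cdot x\ge(1-u)c(N)+c_0\max(0,Uu-n)\ge\mu\big(1-u+\max(0,u-\delta)\big)\ge(1-\delta)\mu .$$

The gap is therefore at most (1+δ)/(1−δ) ≤ 1+3δ, and the unit-cost optimum is at most (1+δ)n.

Suppose $z\in A_0$. By Theorem 1(ii), f has a transversal B with $x(B)\le n^{\varepsilon-1}x(N)$. The vector equal to q−1 on B and to U−1 elsewhere is infeasible. Hence

$$1\le x(B)/q+x(N)/U\le(1+\delta)\,x(N)/U .$$

It follows that $c\cdot x\ge Uc_0/(1+\delta)$. The gap is at most 1+δ, and the unit-cost optimum is at least $U/(1+\delta)\ge n^{2-4\varepsilon}/8$. □

**Corollary 1** Let L ∈ NP ∩ co-NP and 0 < ε < 1. There is a zero-one covering problem of gap at most $n^\varepsilon$ on every instance, and a covering problem with $U\le n^2$ of gap at most $1+3n^{-\varepsilon/6}$ on every instance. For each of them, either of the following implies L ∈ P:

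(a) the unit-cost optimum can be estimated within $n^{1-\varepsilon}$ in polynomial time;

(b) some family of valid inequalities with integrality gap at most $n^{1-\varepsilon}$ has a polynomial-time separation algorithm.

**Proof** Apply Theorems 1 and 2 to L and its complement, with ε/6 in place of ε. In each problem, the lower bound on the optimum outside L exceeds $2n^{1-\varepsilon}$ times the upper bound on L. This proves (a).

For (b), intersect the relaxation with $[0,U+1]^N$. The intersection contains a unit cube and an optimal integer solution. The ellipsoid method [11] finds its unit-cost minimum to within 1/3, which decides L. □

**Example** The pairs ⟨r,k⟩ for which r has a prime factor at most k form a language in NP ∩ co-NP. So there is a covering problem, described by its blocking inequalities to within $1+o(1)$, for which an estimate within $n^{0.99}$ would factor integers.

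A disjoint pair is *P-separable* if some language in P contains one member and misses the other [10].

**Corollary 2** The following are equivalent.

(a) Every disjoint pair of NP languages is P-separable.

(b) Every covering problem has a polynomial-time function θ with LP(z,c) ≤ θ(z,c) ≤ OPT(z,c).

(c) Every zero-one covering problem has such a function.

**Proof** Assume (a), and take a polynomial-time test that accepts the first set in (2) and rejects the second. It rejects k = −1 and accepts k = U·c(N). Binary search finds an integer k that is accepted while k−1 is rejected. Then LP ≤ k ≤ OPT, which gives (b) and hence (c).

Assume (c), and apply Theorem 1 with ε = 1/4. Then $\theta(z,\mathbf 1)\le n^{1/4}$ on $A_1$, while $\theta(z,\mathbf 1)\ge n^{1/2}$ on $A_0$. □

An NP search problem is *total* if every input has a witness [18]. The next statement is of the kind proved for other optimization problems in [8].

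**Corollary 3** Fix a rational ε with 0 < ε ≤ 1/2. All total NP search problems are solvable in polynomial time if and only if every zero-one covering problem of gap at most $n^\varepsilon$ has a polynomial-time algorithm that finds a solution of cost at most $n^{1-\varepsilon}\,\mathrm{OPT}$.

**Proof** For such a covering problem, it is a total NP search problem to find a feasible set together with a dual solution whose value is at least $n^{-\varepsilon}$ times the cost of the set. This gives one direction.

For the other, apply Theorem 1 with ε/3 to the given total witness relation, taking $A_0$ empty. A solution of the stated quality has at most $n^{1-2\varepsilon/3}$ elements, and yields a witness by (iii). □

## 4. THE ORACLE COMPLEXITY OF IDEAL AND NEARLY IDEAL PROBLEMS

In this section f is available only through queries for its values, and other computation is free. A single majority gate now suffices, and the gap becomes much smaller.

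**Theorem 3** Let n ≥ 5 be odd, let Q ≥ 1, and put $K=16\lceil\log(10n^5Q)\rceil$. Consider the functions on n elements of gap at most $4K\lceil\log4n\rceil$. No randomized algorithm making Q queries distinguishes, with success probability 2/3, those of unit-cost optimum at most 2K from those of unit-cost optimum greater than n/2.

For polynomial Q, the gap is $O(\log^2n)$ and the ratio of the two optima is Ω(n/log n).

**Proof** Take Γ from Lemma 2 with m = n and η = 1/(10Q), and let $t=\lceil\log4n\rceil$. Suppose $\mathrm{opt}(\gamma,c)=\mathrm{opt}(\gamma^*,x)=1$. Lemma 3 gives a random set B with

$$1/2\le E\,x(B)\le2tK\,c\cdot x.$$

So γ and $\gamma^*$ have gap at most 4tK. Lemma 2(c), applied to Z = [n] and a constant vector p, gives opt(γ,**1**) ≤ 2K. Since $\gamma^*\le\mathrm{Maj}$, we have $\mathrm{opt}(\gamma^*,\mathbf 1)>n/2$.

Fix the random choices of the algorithm and run it on Maj. For γ uniform in Γ, each of γ and $\gamma^*$ gives the same Q answers with probability at least 9/10. The average acceptance probabilities on γ and on $\gamma^*$ therefore differ by at most 1/5, which is less than 1/3. □

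For ideal functions there is an obstacle to any such argument. A *minor* of f is obtained by fixing some of its variables. Minors of ideal functions are ideal, counting constants as ideal. We use the following theorem of Lehman [17]; see also [4].

Suppose f, on q elements, is not ideal but all its proper minors are. Then one of the following holds.

(L1) After renumbering, both the minimal feasible sets and the minimal transversals are {1,2}, …, {1,q} and {2,…,q}.

(L2) There are q feasible sets of size r and q transversals of size s, with each element in exactly r of the former and s of the latter, and 0 < rs−q < min(r,s).

**Lemma 7** If a monotone function f on n elements is not ideal, then there is a collection of at most 2n sets on which no ideal function agrees with f.

**Proof** Pass to a minor as in Lehman's theorem. Take the q feasible sets and the complements of the q transversals listed there. In case (L1), the values on these sets determine the minor.

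In case (L2), let g be any monotone function with these values. A feasible set T of g meets all q transversals, so $s|T|\ge q>s(r-1)$. Hence |T| ≥ r. Likewise every transversal of g has at least s elements. As rs > q, Lemma 1 shows that g is not ideal.

Adding to the 2q sets the elements that were fixed to 1 gives the required collection. □

The lem. supplies short certificates of non-membership, so we can use the halving argument of exact learning theory [13].

**Theorem 4** Let $\mathcal V$ be a known class of ideal functions on n elements. For any $f\in\mathcal V$ and $c\ge0$, a cheapest feasible set can be found with at most $(3n+2)\ln|\mathcal V|+n+1$ queries.

**Proof** Call a member of $\mathcal V$ a candidate if it agrees with the answers so far. If there is a set on which each value is taken by at least a fraction 1/(2n+1) of the candidates, query it. This happens at most $(2n+1)\ln|\mathcal V|$ times.

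Otherwise let g be the majority vote of the candidates. On any 2n sets, some candidate agrees with g. So g is monotone and nonconstant, and by Lemma 7 it is ideal. Choose an optimal feasible set of g, and an optimal basic dual solution, which uses at most n transversals. Query the set and the complements of the transversals.

If all the answers agree with g, then the set is optimal for f by weak duality. If not, the number of candidates falls by a factor of at least 2n+1. There are thus at most $1+\ln|\mathcal V|$ such rounds, each with at most n+1 queries. □

In particular, polynomially many queries suffice for ideal functions having circuits of a given polynomial size. This is false at gap $n^\varepsilon$. The functions $G_w$ and $G_w^*$ have polynomial-size circuits. By Lemma 6(a), each query distinguishes only polynomially many of them from M, so the argument of Theorem 3 requires $2^\lambda/n^{O(1)}$ queries.

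Theorem 4 gives no bound on running time. Whether an ideal zero-one covering problem can always be solved in polynomial time remains open.

## REFERENCES

[1] Abdi, A., G. Cornuéjols, B. Guenin and L. Tunçel, "Testing idealness in the filter oracle model", Operations Research Letters 50, 2022.

[2] Andoni, A., R. Krauthgamer and K. Onak, "Streaming algorithms via precision sampling", Proc. 52nd FOCS, 2011.

[3] Chvátal, V., "Edmonds polytopes and a hierarchy of combinatorial problems", Discrete Mathematics 4, 305-337, 1973.

[4] Cornuéjols, G., Combinatorial Optimization: Packing and Covering, SIAM, 2001.

[5] Del Pia, A., "0/1 integer programming over polytopes of Chvátal rank one is as hard as lattice problems", arXiv:2610.10911, 2026.

[6] Dobzinski, S. and J. Vondrák, "From query complexity to computational complexity", Proc. 44th STOC, 2012.

[7] Edmonds, J. and D.R. Fulkerson, "Bottleneck extrema", Journal of Combinatorial Theory 8, 299-306, 1970.

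[8] Feige, U. and S. Jozeph, "Separation between estimation and approximation", Proc. 6th ITCS, 2015.

[9] Fiorini, S., T. Huynh and S. Weltge, "Strengthening convex relaxations of 0/1-sets using Boolean formulas", Mathematical Programming 190, 467-482, 2021.

[10] Grollmann, J. and A.L. Selman, "Complexity measures for public-key cryptosystems", SIAM Journal on Computing 17, 309-335, 1988.

[11] Grötschel, M., L. Lovász and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[12] Guruswami, V., C. Umans and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh-Vardy codes", Journal of the ACM 56, No. 4, 2009.

[13] Hellerstein, L., K. Pillaipakkamnatt, V. Raghavan and D. Wilkins, "How many queries are needed to learn?", Journal of the ACM 43, 840-862, 1996.

[14] Hoory, S., N. Linial and A. Wigderson, "Expander graphs and their applications", Bulletin of the American Mathematical Society 43, 439-561, 2006.

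[15] Karp, R.M. and C.H. Papadimitriou, "On linear characterizations of combinatorial optimization problems", MIT/LCS/TM-154, 1980.

[16] Lehman, A., "On the width-length inequality", Mathematical Programming 17, 403-417, 1979.

[17] Lehman, A., "The width-length inequality and degenerate projective planes", in Polyhedral Combinatorics, W. Cook and P.D. Seymour (eds.), American Mathematical Society, 101-105, 1990.

[18] Megiddo, N. and C.H. Papadimitriou, "On total functions, existence theorems and computational complexity", Theoretical Computer Science 81, 317-324, 1991.

[19] Talagrand, M., "How much are increasing sets positively correlated?", Combinatorica 16, 243-258, 1996.

[20] Ta-Shma, A. and D. Zuckerman, "Extractor codes", IEEE Transactions on Information Theory 50, 3015-3025, 2004.
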